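# A short complexity proof for the parabolic target space algorithm with universal tangent direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the complexity theorem of E.-Nagy, Illés, Nesterov and Rigó for their predictor-corrector method for linear optimization. Started from a strictly feasible primal-dual pair, with fixed neighbourhood parameters $\beta$ and $\tau$, the method reaches duality gap $\varepsilon$ in $O\big(\sqrt n\ln\frac{\mu^*(w^0)}{\varepsilon}\big)$ predictor and corrector steps. Here $\mu^*(w^0)$ is the initial value of the merit function. We regard the proximity measure as a function of the residual vector alone. One inequality for this function then controls both kinds of steps, and the theory of self-concordant functions is not needed. The proof holds for all $0<\beta<1$ and $\tau>-\beta-\ln(1-\beta)$, a range that strictly contains the original one.

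**Key words.** Linear optimization, interior-point algorithms, parabolic target space, iteration complexity.

**JEL codes.** C61

## 1. Introduction

Polynomial-time interior-point algorithms (IPAs) for linear optimization (LO) go back to Karmarkar [5]. Iteration bounds proportional to $\sqrt n$ were obtained by Renegar [11] and, for a predictor-corrector scheme, by Mizuno, Todd and Ye [7]. These two methods have to start near the central path. In the *parabolic target space* (PTS) approach of Nesterov [8], every strictly feasible pair lies on a path that can be followed directly. The approach was extended to weighted monotone linear complementarity problems in [2].

E.-Nagy, Illés, Nesterov and Rigó [1] introduced a PTS method with a cheaper predictor, the *universal tangent direction*. Their main result, Theorem 5.8 of [1], is the bound $O\big(\sqrt n\ln\frac{\mu^*(w^0)}{\varepsilon}\big)$ for fixed parameters

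$$0<\beta\le\tfrac13,\qquad \tau>\omega_*\Big(\frac{\beta}{1-\beta}\Big),\qquad\text{where }\ \omega_*(t)=-t-\ln(1-t). \tag{1.1}$$

Their proof treats the two kinds of steps by different means. For the corrector, they differentiate the barrier twice, estimate a Newton decrement and apply the theory of self-concordant functions. For the predictor, they derive an exact formula for the proximity measure, compare the iterate with the exact target point, and bound the step length by contradiction.

Nesterov [10] builds on these estimates to study local convergence and further predictor directions. The same scheme of proof is carried over to monotone linear complementarity problems in [3]. The multiconic method of [4] uses a different predictor and also relies on self-concordance. We know of no earlier proof of the theorem that is simpler than those in [1, 3].

We analyse the algorithm of [1] by comparing the residual vectors before and after a step. Lemma 5.2 turns this comparison into a bound on the proximity measure. We substitute one explicit trial step length for the corrector and one for the predictor, and the theorem follows. The same argument covers all $0<\beta<1$ and $\tau>\omega_*(\beta)$.

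Several ingredients are borrowed. Lemma 5.2 linearizes a concave logarithm and bounds the convex ones by quadratics. This is the standard device of potential-reduction methods [5, 6, 13], applied here to residuals. The expansions of the residuals, the lower bound on them, the first estimate in (5.4) and the use of the merit function $\mu^*$ come from [1], which in part follows [2]. We prove all of these again, so no lemma of those papers is assumed.

Sections 2–4 recall the problem, the proximity measures and the algorithm. Section 5 contains the proof, and Section 6 compares it with the original one.

Products, quotients, powers and inequalities of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. We put $N=n+1$ and index vectors in $\mathbb R^N$ by $0,\dots,n$. The all-one vectors of $\mathbb R^n$ and $\mathbb R^N$ are $e$ and $\bar e$. The function $\omega_*$ is increasing on $[0,1)$.

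## 2. Problem formulation

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. We study the pair

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge 0\}.$$

At a feasible point, the duality gap is $c^Tx-b^Ty=x^Ts$. Throughout, the set

$$\mathcal F^+=\{u=(x,y,s):\ Ax=b,\ A^Ty+s=c,\ x>0,\ s>0\}$$

is assumed to be nonempty. For $u\in\mathcal F^+$ and $a\in\mathbb R^n$, the search direction $\Delta u=(\Delta x,\Delta y,\Delta s)$ is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=a. \tag{2.1}$$

The first two equations give $\Delta x^T\Delta s=0$. Therefore,

$$\begin{aligned}(x+\alpha\Delta x)(s+\alpha\Delta s)&=xs+\alpha a+\alpha^2\Delta x\Delta s,\\ (x+\alpha\Delta x)^T(s+\alpha\Delta s)&=x^Ts+\alpha e^Ta.\end{aligned} \tag{2.2}$$

The vectors $p=\sqrt{s/x}\,\Delta x$ and $p'=\sqrt{x/s}\,\Delta s$ are orthogonal, and their sum is $a/\sqrt{xs}$. This yields the classical estimate (see [12])

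$$\|\Delta x\Delta s\|\le\sum_{i=1}^n|p_ip_i'|\le\frac{\|p\|^2+\|p'\|^2}{2}=\frac12\sum_{i=1}^n\frac{a_i^2}{x_is_i}. \tag{2.3}$$

## 3. Parabolic target space and proximity measures

As in [1, 8], we attach a control variable $w=(v_0,v)\in\mathbb R\times\mathbb R^n$ to $u$ and write $z=(u,w)$. The *residual vector* $r=r(z)\in\mathbb R^N$ and its mean $\rho$ are

$$r_0=v_0-x^Ts,\qquad r_i=x_is_i-v_i^2\quad(1\le i\le n),\qquad \rho=\frac{\bar e^Tr}{N}=\frac{v_0-\|v\|^2}{N}.$$

The method works in the set $\mathcal F_z^+=\{z:\ u\in\mathcal F^+,\ r(z)>0\}$. On this set, we put

$$h=\frac{\rho}{r}-\bar e,\qquad \zeta=\|h\|.$$

The barrier function and the two proximity measures of [1] are

$$F(z)=-\sum_{i=0}^n\ln r_i,\qquad \Psi(z)=N\ln\rho+F(z)=\sum_{i=0}^n\ln(1+h_i),\qquad \delta=\delta(z)=\frac{\bar e^Th}{\zeta},$$

with $\delta=0$ if $\zeta=0$. In [1], the numbers $\bar e^Th$ and $\zeta$ are denoted by $\zeta_0^2$ and $\zeta_1$. The arithmetic-geometric mean inequality gives $\Psi\ge0$. The neighbourhoods are

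$$\mathcal N_\delta(\beta)=\{z\in\mathcal F_z^+:\ \delta(z)\le\beta\},\qquad \mathcal N_\Psi(\tau)=\{z\in\mathcal F_z^+:\ \Psi(z)\le\tau\}.$$

Since $rh=\rho\bar e-r$, we have $r^Th=0$. Together with the definition of $h$, this gives

$$\sum_{i=0}^n r_ih_i^2=(\rho\bar e-r)^Th=\rho\,\delta\zeta,\qquad\qquad \frac1{r_i}=\frac{1+h_i}{\rho}\le\frac{1+\zeta}{\rho}. \tag{3.1}$$

In particular, $\delta\ge0$. Progress is measured by the merit function

$$\mu^*(w)=\frac{v_0^2}{v_0-\|v\|^2}=\frac{v_0^2}{N\rho}\ \ge\ v_0\ >\ \|v\|^2. \tag{3.2}$$

## 4. The algorithm based on the universal tangent direction

Every $u\in\mathcal F^+$ can be extended to a starting point. Put $\xi=\min_ix_is_i$, $v=\sqrt{xs-\xi e}$ and $v_0=x^Ts+\xi$. Then all residuals equal $\xi$, so $\delta=0$. This is the initialization of [1], but we allow any starting point in $\mathcal N_\delta(\beta)$.

**Algorithm 4.1** ([1]). The input is $\beta,\tau,\varepsilon>0$ and $z^0=(u^0,w^0)\in\mathcal N_\delta(\beta)$. Set $z:=z^0$. While $v_0>\varepsilon$, perform the following main iteration.

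1. *Predictor step.* Solve (2.1) with $a=\big(\frac{\|v\|^2}{N}-\rho\big)e-2v^2$ and put $z(\alpha)=(u+\alpha\Delta u,(1-\alpha)w)$. Take the largest $\alpha_p\in(0,1)$ with $z(\alpha_p)\in\mathcal N_\Psi(\tau)$, and set $z:=z(\alpha_p)$.
2. *Corrector stage.* While $\delta(z)>\beta$, repeat the following step. Solve (2.1) with $a_i=\rho-r_i$ for $1\le i\le n$ and put $z(\alpha)=(u+\alpha\Delta u,w)$. Let $\alpha_c$ minimize $F(z(\alpha))$ over those $\alpha\in[0,1]$ with $z(\alpha)\in\mathcal F_z^+$, and set $z:=z(\alpha_c)$.

The endpoints of the line searches need a comment. Where $\rho>0$, the inclusion $z(\alpha)\in\mathcal N_\Psi(\tau)$ is equivalent to the closed conditions $x,s,r\ge0$ and $\prod_ir_i\ge\exp(-\tau)\rho^N$ at $z(\alpha)$. Hence $\alpha_c$ exists whenever $z\in\mathcal N_\Psi(\tau)$. This is why we use $[0,1]$, as in [3]. A minimizer over the open interval used in [1] is also a minimizer over $[0,1]$.

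Lemma 5.4 will show that admissible predictor step lengths exist. By closedness, there is a largest one unless their supremum is $1$. In that case, letting $\alpha\to1$ through admissible values shows that $u+\Delta u$ is feasible with duality gap zero, and we stop at this optimal solution.

## 5. Complexity analysis

From now on, $0<\beta<1$ and $\tau>\omega_*(\beta)$. The symbols $r,\rho,h,\zeta,\delta$ refer to the point $z$ from which a step is taken.

The first lemma compares the proximity measures. Its second part parallels the known bound on the optimality gap in terms of the Newton decrement [9].

**Lemma 5.1.** *Let $z\in\mathcal F_z^+$. Then*

$$\delta(1-\zeta)\le\zeta\le\delta(1+\zeta). \tag{5.1}$$

*If $\delta<1$, then $1+\zeta\le\frac1{1-\delta}$ and $\Psi(z)\le\omega_*(\delta)$.*

*Proof.* The case $\zeta=0$ is trivial, so let $\zeta>0$. As $\rho=r_i(1+h_i)$, we have $\rho\zeta^2=\sum_ir_ih_i^2(1+h_i)$. By (3.1) and $|h_i|\le\zeta$, this sum lies between $\rho\delta\zeta(1-\zeta)$ and $\rho\delta\zeta(1+\zeta)$. This proves (5.1). Its right-hand inequality can be written as $(1-\delta)(1+\zeta)\le1$.

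Next, use the identity $\ln(1+\eta)=\eta-\int_0^1\frac{t\eta^2}{1+t\eta}\,dt$, valid for $\eta>-1$. Since $0<1+th_i\le1+t\zeta$ for $t\in[0,1]$,

$$\Psi(z)\le\delta\zeta-\int_0^1\frac{t\zeta^2}{1+t\zeta}\,dt=\delta\zeta-\zeta+\ln(1+\zeta)\le\omega_*(\delta).$$

The last step is the inequality $\ln\lambda\le\lambda-1$ for $\lambda=(1-\delta)(1+\zeta)$. ∎

The next lemma applies to both lines $z(\alpha)$ of Algorithm 4.1. We write $d(\alpha)=r(z(\alpha))-r$ for the change of the residuals.

**Lemma 5.2.** *Let $z\in\mathcal F_z^+$ and suppose that $\|d(t)/r\|\le\frac12$ for all $t\in[0,\alpha]$. Then $z(\alpha)\in\mathcal F_z^+$ and*

$$\Psi(z(\alpha))\le\Psi(z)-\frac{h^Td(\alpha)}{\rho}+\Big\|\frac{d(\alpha)}{r}\Big\|^2. \tag{5.2}$$

*Proof.* On $[0,\alpha]$ we have $r(z(t))\ge r/2>0$. Thus no product $(x_i+t\Delta x_i)(s_i+t\Delta s_i)$ vanishes, and both factors stay positive by continuity. The linear constraints are preserved by (2.1), so $z(\alpha)\in\mathcal F_z^+$.

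Let $d=d(\alpha)$. Using $\eta-\eta^2\le\ln(1+\eta)\le\eta$ for $\eta\ge-\frac12$, we get

$$\Psi(z(\alpha))-\Psi(z)=N\ln\Big(1+\frac{\bar e^Td}{N\rho}\Big)-\sum_{i=0}^n\ln\Big(1+\frac{d_i}{r_i}\Big)\le\sum_{i=0}^n\Big(\frac1\rho-\frac1{r_i}\Big)d_i+\Big\|\frac dr\Big\|^2.$$

Since $\frac1\rho-\frac1{r_i}=-\frac{h_i}{\rho}$, this is (5.2). ∎

### 5.1. Corrector stage

For the corrector, the linear term in (5.2) outweighs the quadratic one.

**Lemma 5.3.** *A corrector step from a point $z\in\mathcal F_z^+$ with $\delta>\beta$ decreases $\Psi$ by at least $\beta^2/12$.*

*Proof.* Here $a_i=r_ih_i$ for $i\ge1$, and $r^Th=0$ gives $-e^Ta=r_0h_0$. Hence, by (2.2),

$$d(t)=t\,rh+t^2q,\qquad\text{where } q=(0,\Delta x\Delta s).$$

Take the trial step length $\alpha=\frac{\beta^2}{6\delta\zeta}$. By (5.1), $\frac1\zeta\le1+\frac1\delta$. Since $\delta>\beta$, it follows that

$$\alpha\zeta\le\frac\beta6,\qquad \alpha\le\frac{\beta+1}{6}\le\frac13,\qquad \alpha(1+\zeta)\le\frac12. \tag{5.3}$$

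From (2.3), $x_is_i\ge r_i$ and (3.1), we obtain

$$\|q\|\le\frac{\rho\,\delta\zeta}{2},\qquad\text{so that}\qquad \frac{\alpha^2\|q\|}{\rho}\le\frac{\alpha\beta^2}{12}. \tag{5.4}$$

Now (3.1), (5.3) and (5.4) give, for $t\in[0,\alpha]$,

$$\Big\|\frac{d(t)}r\Big\|\le\alpha\zeta+(1+\zeta)\frac{\alpha\beta^2}{12}\le\frac\beta4,\qquad\quad \frac{h^Td(\alpha)}{\rho}\ge\alpha\delta\zeta-\zeta\,\frac{\alpha\beta^2}{12}\ge\frac{11\beta^2}{72}.$$

By Lemma 5.2, the trial step stays in $\mathcal F_z^+$ and decreases $\Psi$ by at least $\big(\frac{11}{72}-\frac1{16}\big)\beta^2\ge\frac{\beta^2}{12}$. As $w$ is fixed, $F$ and $\Psi$ differ by a constant along the line. Hence the step $\alpha_c$ does at least as well. ∎

### 5.2. Predictor step

For the predictor, it is enough to bound the length of $d(\alpha)$. Define

$$\sigma=\frac16\min\{1,\ \tau-\omega_*(\beta)\},\qquad \gamma=\frac{(1-\beta)\,\sigma}{\sqrt{n+1}}. \tag{5.5}$$

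**Lemma 5.4.** *Let $z\in\mathcal N_\delta(\beta)$ and $\alpha=\gamma v_0/\mu^*(w)$. Then $\alpha\in(0,1)$, and the point $z(\alpha)$ of the predictor line belongs to $\mathcal N_\Psi(\tau)$.*

*Proof.* By (3.2), $0<\alpha\le\gamma<1$. Write $\mu=\mu^*(w)$, $L=\frac1{1-\beta}$ and $\kappa=\frac{2\|v\|^2-v_0}{N}$. Then $a=\kappa e-2v^2$ and $v_0+e^Ta=-\kappa$. Hence (2.2) gives

$$d(t)=t\kappa\,\bar e+t^2\,(0,\ \Delta x\Delta s-v^2).$$

By (3.2), we have $N\kappa^2\le v_0^2/N=\rho\mu$ and $\|v^2\|\le\|v\|^2\le\mu$. By Lemma 5.1 and (3.1), we have $1+\zeta\le L$ and $1/r_i\le L/\rho$. Since $x_is_i\ge\max\{r_i,v_i^2\}$, estimate (2.3) yields

$$\|\Delta x\Delta s\|\le\sum_{i=1}^n\frac{\kappa^2+4v_i^4}{x_is_i}\le\frac{LN\kappa^2}{\rho}+4\|v\|^2\le5L\mu.$$

Thus $\|d(t)\|\le t\sqrt{\rho\mu}+6L\mu t^2$. Since $v_0=\sqrt{N\rho\mu}$, our choice of $\alpha$ means that $L\alpha\sqrt{\mu/\rho}=\sigma$. Therefore,

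$$\frac L\rho\,\|d(t)\|\le\sigma+6\sigma^2\le2\sigma\le\frac13,\qquad t\in[0,\alpha].$$

The left-hand side bounds both $\|d(t)/r\|$ and $|h^Td(t)|/\rho$. Lemmas 5.1 and 5.2 now give $z(\alpha)\in\mathcal F_z^+$ and

$$\Psi(z(\alpha))\le\omega_*(\beta)+2\sigma+4\sigma^2\le\omega_*(\beta)+3\sigma<\tau. \qquad ∎$$

It remains to count the steps.

**Theorem 5.5.** *Let $0<\beta<1$, $\tau>\omega_*(\beta)$, $z^0=(u^0,w^0)\in\mathcal N_\delta(\beta)$ and $0<\varepsilon<\mu^*(w^0)$. Let $\gamma$ be given by (5.5). Then Algorithm 4.1 returns a feasible primal-dual point with $x^Ts\le\varepsilon$ after at most*

$$\Big\lceil\frac2\gamma\,\ln\frac{\mu^*(w^0)}{\varepsilon}\Big\rceil$$

*predictor steps, each followed by at most $12\tau/\beta^2$ corrector steps.*

*Proof.* Suppose that a main iteration starts in $\mathcal N_\delta(\beta)$ and does not stop at an exact solution. Its corrector stage starts with $\Psi\le\tau$. By Lemma 5.3 and $\Psi\ge0$, this stage ends after at most $12\tau/\beta^2$ steps, again in $\mathcal N_\delta(\beta)$. By induction, every main iteration starts in $\mathcal N_\delta(\beta)$.

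Only the predictor changes $w$, and $\alpha_p\ge\gamma v_0/\mu^*(w)$ by Lemma 5.4. Hence

$$\frac1{\mu^*((1-\alpha_p)w)}=\frac1{(1-\alpha_p)v_0}-\frac{\|v\|^2}{v_0^2}\ \ge\ \frac1{\mu^*(w)}+\frac{\alpha_p}{v_0}\ \ge\ \frac{1+\gamma}{\mu^*(w)}.$$

If main iteration $k+1$ is started, then $\varepsilon<v_0\le\mu^*(w)\le(1+\gamma)^{-k}\mu^*(w^0)$. Since $\ln(1+\gamma)\ge\gamma/2$, this forces $k<\frac2\gamma\ln\frac{\mu^*(w^0)}\varepsilon$, which is the stated bound. At termination, either the gap is zero or $x^Ts<v_0\le\varepsilon$. ∎

If $\varepsilon\ge\mu^*(w^0)$, then (3.2) shows that no step is needed. For fixed $\beta$ and $\tau$, we have $1/\gamma=O(\sqrt n)$, so the total number of steps is

$$O\Big(\sqrt n\,\ln\frac{\mu^*(w^0)}{\varepsilon}\Big).$$

Every pair $(\beta,\tau)$ satisfying (1.1) meets our assumptions, because $\omega_*$ is increasing. Thus Theorem 5.5 contains Theorem 5.8 of [1].

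## 6. Conclusion

We derived the complexity theorem of [1] from two applications of inequality (5.2). The following parts of the original analysis are no longer needed:

- the self-concordance of the barrier, its derivatives along the corrector line, and the damped Newton estimate;
- the existence of the exact target point and the two-sided comparison of the iterate with it;
- the exact formula for $\Psi$ along the predictor line;
- the equality $\Psi(z(\alpha_p))=\tau$ and the indirect argument based on it.

We chose the numerical constants for ease of checking, and they can be worse than those obtainable from [1]. As in [1], the constant in the $O$-bound depends only on $\beta$ and $\tau$.
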